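# Estimation of Sparse Hessian Matrices with One Extra Gradient Difference

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sparse Hessian matrix $A$ of order $n$ can be estimated from gradient differences, each of which approximates a product $Ad$. Let $p$ be the least number of products that determine every symmetric matrix with the given sparsity structure. Coloring methods can need more than $p$ products, while $p$ products may determine $A$ only through a global, ill-conditioned system. We study what can be done with one extra product.

For every structure, $p+1$ generic directions determine each row of $A$ from the rows of the products within graph distance $O(p^2\log n)$. For structures with a fixed subexponential bound on the growth of neighborhoods, a linear time algorithm finds at most $p+1$ directions, together with local recovery formulas whose magnification of errors is bounded independently of $n$. With $p$ directions this is impossible even for tridiagonal matrices. For arbitrary structures, a deterministic algorithm finds at most $p+1$ directions in time $n^{O(p^2)}$, and at most $\lceil(1+\varepsilon)p\rceil$ directions in time $n^{O(1/\varepsilon^2)}$. Finally, if the number of nonzeros per row is bounded, then $p+1$ random directions magnify errors at most polynomially, with high probability.

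## 1. Introduction

Newton's method for minimizing a function $f:R^n\to R$ needs the Hessian matrix, but often only the gradient is available. For a smooth function and a small step $\tau$,

$$\nabla f(x+\tau d)-\nabla f(x)=\tau\,\nabla^2f(x)\,d+O(\tau^2),$$

so each further gradient evaluation supplies an approximate product of the Hessian with a direction $d$. This leads to a problem in linear algebra: choose few directions $d_1,\ldots,d_q$ so that a symmetric matrix $A$ of known sparsity structure can be recovered from $Ad_1,\ldots,Ad_q$. Three things matter: the number of directions, the work needed to find them and to recover $A$, and the extent to which recovery magnifies errors in the products. Let $p$ denote the least possible number of directions when the last two requirements are ignored.

Powell and Toint [1979] introduced direct methods, which read each element of $A$ from one product, and substitution methods, which solve for the elements in sequence. Coleman and Moré [1982] showed that both lead to graph coloring problems and that both coloring problems are NP-hard. Coleman and Cai [1986] related more general substitution methods to colorings with no two-colored cycle; see Gebremedhin, Tarafdar, Manne, and Pothen [2007] for later developments.

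Coleman and Moré also exposed a conflict among the three requirements. For a large matrix that is dense within a band of bandwidth $\beta$, a direct method based on a partition of the columns needs $2\beta+1$ directions. Substitution needs only $p=\beta+1$, but it costs more and passes errors along chains that can run through the whole matrix.

More general directions have also been considered. Newsam and Ramsdell [1983] solve a small system for each row. If the rows are processed in smallest-last order, this idea yields $\delta+1$ directions, where $\delta$ is the degeneracy of the adjacency graph, and this is within a factor of two of $p$. Amsel et al. [2024] analyze random directions for approximately sparse matrices. Musco and Ramesh [2026], working with products by $A$ and $A^T$, use degeneracy to come within a factor of two of the optimum for exact recovery, and within a logarithmic factor for approximation to fixed accuracy.

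The number $p$ itself is known in statistics as the generic completion rank, and Gross and Sullivant [2018] related it to the rigidity of frameworks. Almost every choice of $p$ directions determines $A$. This observation, however, gives neither a deterministic construction nor a useful bound on the errors, and it leaves a global system to be solved. We know of no earlier deterministic polynomial algorithm with a guarantee asymptotically better than the factor of two.

In this paper we compare methods with $p$ itself, and show that much of the difficulty disappears when one extra direction is allowed.

Section 2 contains the definitions. Section 3 proves the basic fact about null spaces: if a nonzero matrix is annihilated by all the directions, and no change in a single component of a direction helps, then dropping a few directions opens a null space whose dimension is proportional to the number of nonzeros of that matrix.

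In Section 4 we deduce that, for every structure, $p+1$ generic directions determine $A$ locally. Each row depends only on rows of the products within distance $17(p+1)^2\ln n$ in the adjacency graph.

Section 5 treats structures with a fixed subexponential growth bound, such as band matrices of fixed bandwidth and fixed stencils on grids. Here the distance is a constant. A sequential coloring then gives at most $p+1$ directions, linear work, and a magnification of errors that is bounded independently of $n$. We also show that the extra direction is necessary.

Section 6 gives a deterministic algorithm for arbitrary structures. It finds at most $p+1$ directions in polynomial time when $p$ is bounded, and at most $\lceil(1+\varepsilon)p\rceil$ directions in polynomial time for every fixed $\varepsilon>0$. Thus, in each fixed dimension, independence in the generic rigidity matroid can be tested in deterministic polynomial time up to a gap of one dimension.

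Section 7 returns to errors without the growth condition. If the rows have a bounded number of nonzeros, then with high probability $p+1$ random directions magnify errors by at most a polynomial in $n$.

The constants in these results are large, and we report no numerical experiments.

## 2. The Minimum Number of Directions.

Let $V=\{1,\ldots,n\}$ with $n\ge2$. A *structure* is a set $E$ of unordered pairs $\{u,v\}$ from $V$, called *positions*, where $u=v$ is allowed. Let $S(E)$ be the space of real symmetric matrices that vanish outside $E$, and let $V(E)$ be the set of indices that occur in $E$. The off-diagonal positions are the edges of the *adjacency graph* $G$, and $N_r(v)$ is the set of vertices within distance $r$ of $v$ in $G$. The structure of a Hessian normally includes the diagonal, but we only assume that $E$ is nonempty.

We collect the directions as the columns $d_1,\ldots,d_q$ of a matrix $D$, and put $L=\{1,\ldots,q\}$.

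**Definition.** The matrix $D$ *determines* $E$ if $A\mapsto AD$ is one-to-one on $S(E)$. The least number of columns of such a matrix is $p(E)$.

If $B\subset E$ then $p(B)\le p(E)$. For $A\in S(B)$ the product $AD$ vanishes outside the rows $V(B)$, and so

$$|B|\le p(B)\,|V(B)|. \tag{2.1}$$

We shall need to use only some of the rows and some of the directions. For a structure $B$ and sets $W\subset V$ and $I\subset L$, let

$$K(B,W,I)=\{A\in S(B):\ (Ad_l)_w=0\ \text{ for all } w\in W,\ l\in I\}.$$

This is the null space of a matrix $M(B,W,I)$ with a row for each pair $(w,l)$ and a column for each position of $B$. In row $(w,l)$, column $\{w,u\}$ contains the component $d_l(u)$, and all other columns contain zero.

**Definition.** The matrix $D$ is *generic* if every $M(B,W,I)$ has the largest rank that it can have for any choice of $D$.

Genericity is guaranteed by the nonvanishing of finitely many nonzero polynomials. Hence almost every $D$ is generic, and generic integer matrices exist. If $D$ is generic, then any $p(B)$ of its columns determine $B$. Also, any set of at most $q$ rows of $D$ is linearly independent, as one sees by taking $W$ to be a single row. In particular, $p(E)\le\rho$ if no row has more than $\rho$ positions.

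Throughout, $\|\cdot\|$ is the largest absolute value of an element. If $D$ determines $E$, its *error magnification* is

$$\kappa(D)=\|D\|\,\max\{\|A\|:\ A\in S(E),\ \|AD\|\le1\}.$$

If the elements of $AD$ are known to within $\epsilon\|D\|$, then $\kappa(D)\epsilon$ is the best error bound that can be guaranteed for the elements of $A$.

The following example shows that $p(E)+1$ can be well below the number of directions used by coloring methods. Let $n=j(j+1)$, split $V$ into $j(j+1)/2$ disjoint pairs, and let $E$ contain every position except these pairs. A color class of $G$ has at most two vertices, and two classes of size two form a two-colored cycle. Thus direct and substitution methods based on a partition need at least $n-1$ directions. The degeneracy bound is also $n-1$.

Now label the missing pairs by the pairs $(a,b)$ with $1\le a\le b\le j$. Let $Y$ be the $n$ by $j$ matrix whose two rows on the pair labeled $(a,b)$ are $e_a^T$ and $e_b^T$, and let the columns of $D$ be a basis for the null space of $Y^T$. If $A\in S(E)$ and $AD=0$, then $A=YXY^T$ with $X$ symmetric, and the missing positions force $X=0$. Hence $p(E)\le n-j$. The same gap occurs in a block diagonal matrix with any number of such blocks.

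## 3. Null Spaces and Extra Directions.

In this section $B$ and $W$ are fixed, and we write $K_I$ for $K(B,W,I)$. We write $I-l$ for $I\setminus\{l\}$.

**Definition.** The matrix $D$ is *stationary* for $I$ if $\dim K_I$ cannot be decreased by changing one element of $D$.

A generic matrix is stationary for every $I$. The next proof starts by differentiating the equations $AD=0$, a familiar step in rigidity theory (Connelly [2005]; Gortler, Healy, and Thurston [2010]) and in the theory of secant varieties (Zak [1993]). We combine it with the fact that diagonal scaling preserves sparsity. For a diagonal matrix $T$, put

$$T\circ A=TA+AT,$$

so that $(T\circ A)_{uv}=(t_{uu}+t_{vv})a_{uv}$.

**Lemma 3.1.** Let $D$ be stationary for a nonempty set $I$. If $A\in K_I$ and $T$ is diagonal, then

$$T\circ A\in\sum_{l\in I}K_{I-l}.$$

**Proof:** Suppose that matrices $M$ and $M'$ satisfy $\operatorname{rank}(M+\tau M')\le\operatorname{rank}M$ for all $\tau$. Then $M'x$ is in the range of $M$ whenever $Mx=0$. Otherwise, take a basis $My_1,\ldots,My_r$ of that range. For small $\tau\ne0$ the vectors $(M+\tau M')y_i$ and $(M+\tau M')x/\tau=M'x$ would be independent, a contradiction.

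Apply this to $M=M(B,W,I)$ and the change of $d_l$ into $d_l+\tau e_v$. We obtain $A'\in K_{I-l}$ such that $A'd_l$ and $Ae_v$ agree on $W$. Taking linear combinations over $v$, we obtain $A_l\in K_{I-l}$ such that $A_ld_l$ and $ATd_l$ agree on $W$.

Since $T$ is diagonal, $TAd_l$ vanishes on $W$ for $l\in I$. Hence $(T\circ A)d_l$ and $A_ld_l$ agree on $W$, and therefore

$$T\circ A-\sum_{l\in I}A_l\in K_I.$$

As $K_I\subset K_{I-l}$, the result follows. ■

Now let $q=p+t$, where $p$ and $t$ are positive integers. We think of $t$ as the number of extra directions, and set

$$h=8\,(q/t)^2. \tag{3.1}$$

Define a family $\mathcal F$ of subsets of $L$ as follows. If $t=1$, then $\mathcal F$ consists of the sets $L-l$. If $t\ge2$, split $L$ into $m=\lceil q/\lfloor t/2\rfloor\rceil$ nonempty blocks of size at most $t/2$, and let $\mathcal F$ consist of the sets obtained from $L$ by deleting two blocks. In this case $3\le m\le4q/t$, so $|\mathcal F|\le h$. In both cases $|\mathcal F|\le q^2$, and every member of $\mathcal F$ has at least $p$ elements.

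**Theorem 3.2.** Let $B$ be nonempty with $|B|\le p|V(B)|$, and let $D$ be stationary for $L$ and for every $L-l$. If some $A\in K_L$ is nonzero in every position of $B$, then

$$\dim K_I\ge|B|/h$$

for some $I\in\mathcal F$.

**Proof:** First let $t=1$. Consider the map $T\mapsto T\circ A$ on diagonal matrices supported on $V(B)$. A matrix in its kernel satisfies $t_{uu}+t_{vv}=0$ for all $\{u,v\}\in B$. On each connected component of $B$ it is therefore determined by one of its values. On a component with a single vertex it is zero, because that component is a diagonal position. The kernel thus has dimension at most $|V(B)|/2$, and Lemma 3.1 gives

$$\sum_{l\in L}\dim K_{L-l}\ \ge\ \frac{|V(B)|}{2}\ \ge\ \frac{|B|}{2p}.$$

One of the $q$ terms is at least $|B|/(2pq)\ge|B|/h$.

Now let $t\ge2$. Two applications of Lemma 3.1 show that, for all diagonal $T$ and $T'$,

$$T'\circ(T\circ A)\ \in\ \sum_{l\ne j}K_{L-l-j}\ \subset\ \sum_{I\in\mathcal F}K_I.$$

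Take $T=e_ue_u^T$ and $T'=e_ve_v^T$ with $\{u,v\}\in B$. If $u\ne v$, the resulting matrix is nonzero exactly in position $\{u,v\}$. If $u=v$, its only nonzero diagonal element is $4a_{uu}$. These matrices therefore span $S(B)$. Hence the dimensions of the spaces $K_I$ with $I\in\mathcal F$ add up to at least $|B|$, and there are at most $h$ of them. ■

## 4. Local Determination of Symmetric Matrices.

In a substitution method, a solution of the homogeneous equations can follow a long thin chain before it violates an equation. We show that extra directions rule out such chains, because the support of a solution must expand. We keep the notation $q=p+t$ and (3.1).

**Theorem 4.1.** Let $D$ be generic with $p+t$ columns. Let $A$ be symmetric, and let $W$ be a nonempty set of indices of nonzero rows of $A$ on which $AD$ vanishes. Let $B$ be the set of positions of the nonzeros in these rows. If $p(B)\le p$, then

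$$|V(B)|\ge\Big(1+\frac1{2h}\Big)|W|.$$

**Proof:** Set the elements of $A$ outside $B$ to zero. This does not change the rows in $W$, so now $A\in K(B,W,L)$, and $A$ is nonzero in every position of $B$. Note that $W\subset V(B)$.

Each row of $A$ in $W$ is a linear dependence among the rows of $D$, and so has more than $q$ nonzeros. A position lies in at most two rows, and hence $|B|\ge q|W|/2$. By (2.1) and Theorem 3.2, there is a set $I$ with $|I|\ge p$ such that

$$\dim K(B,W,I)\ge\frac{q|W|}{2h}. \tag{4.1}$$

Choose $p$ of the directions in $I$. They determine $B$, and their products with a matrix in $K(B,W,I)$ vanish outside the rows $V(B)\setminus W$. Thus

$$\dim K(B,W,I)\le p\,|V(B)\setminus W|. \tag{4.2}$$

Since $p<q$, inequalities (4.1) and (4.2) give $|V(B)\setminus W|\ge|W|/(2h)$. ■

**Theorem 4.2.** Let $p(E)\le p$, and let $D$ be generic with $q=p+t$ columns. If

$$|N_{r+1}(v)|<\Big(1+\frac1{2h}\Big)^{r+1}, \tag{4.3}$$

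then row $v$ of $A\in S(E)$ is a linear function of the rows of $AD$ indexed by $N_r(v)$. This conclusion holds for every $v$ when $r=\lfloor17(q/t)^2\ln n\rfloor$.

**Proof:** It suffices to show that row $v$ of $A$ is zero whenever $AD$ vanishes on $N_r(v)$. Suppose that it is not, and let $W_j$ be the set of indices of nonzero rows of $A$ in $N_j(v)$. Then $|W_0|=1$.

For $j\le r$, Theorem 4.1 applies to $W_j$. By symmetry, the corresponding set $V(B)$ is contained in $W_{j+1}$. Hence $|W_{j+1}|\ge(1+1/(2h))|W_j|$ for all $j\le r$, which contradicts (4.3).

For the last assertion, note that $\ln(1+1/(2h))\ge1/(2h+1)$ and $2h+1\le17(q/t)^2$. For the stated $r$, the right side of (4.3) therefore exceeds $n$. ■

Theorem 4.2 places no restriction on the degrees of $G$. With $t=\lceil\varepsilon p\rceil$ and $0<\varepsilon\le1$, the distance is $O(\varepsilon^{-2}\log n)$ however large $p$ may be. There is an analogy with decompositions of graphs into forests, where spare forests lead to short augmenting sequences (Harris, Su, and Vu [2021]).

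The logarithm cannot be removed from Theorem 4.2. Let $E$ consist of the diagonal and the edges of a complete ternary tree, so that $p(E)=2$, and let $D$ be generic with three columns. The row of the root has four positions, so it can be chosen nonzero with zero product. Each later row that is not a leaf can cancel the contribution of its parent by using its three children. The resulting product $AD$ vanishes everywhere except at the leaves.

## 5. Local Methods and Mesh Problems.

**Definition.** Let $g$ be a nondecreasing function with positive integer values such that $g(r)^{1/r}\to1$. A structure has *growth $g$* if $|N_r(v)|\le g(r)$ for all $v$ and $r$.

Band matrices of bandwidth $\beta$ have growth $2\beta r+1$. A fixed stencil on a grid of fixed dimension, with a bounded number of unknowns at each point, has polynomial growth. So does every structure contained in such a stencil structure, however irregular.

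For these structures we can use a coloring of a power of $G$. The number of colors affects only the constants, because each color is assigned a short vector of coefficients instead of a direction of its own.

**Theorem 5.1.** For each $g$ there are constants $r$ and $c$ and a deterministic algorithm with the following properties. Given a structure $E$ of growth $g$, the algorithm uses $O(n)$ operations and produces an integer matrix $D$ with at most $p(E)+1$ columns and $\|D\|\le c$. It also expresses each element $a_{vu}$ of $A\in S(E)$ as a linear combination of the elements of $AD$ in the rows $N_r(v)$, with coefficients whose absolute values sum to at most $c$. In particular, $A$ is recovered in $O(n)$ operations, and $\kappa(D)\le c^2$. All constants depend only on $g$.

**Proof:** Put $\rho=g(1)$, so that $p(E)\le\rho$. Choose $r$ with

$$g(r+1)<\Big(1+\frac1{16(\rho+1)^2}\Big)^{r+1}. \tag{5.1}$$

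Fix a generic integer matrix $Z$ with $g(2r+2)$ rows and $\rho+1$ columns. This table depends only on $g$.

Color the vertices sequentially so that distinct vertices within distance $2r+2$ receive different colors. This takes $O(n)$ operations and uses at most $g(2r+2)$ colors. Let $\phi(v)$ be the color of $v$.

For $q=1,2,\ldots,\rho+1$, let row $v$ of $D$ consist of the first $q$ elements of row $\phi(v)$ of $Z$. For every $v$, test whether the rows $N_r(v)$ of $AD$ determine row $v$ of $A$. Stop at the first $q$ for which all the tests succeed.

We claim that this happens with $q\le p(E)+1$. Let $E_v$ be the set of positions of $E$ that meet $N_r(v)$. An element of row $v$ is determined exactly when deleting its column from $M(E_v,N_r(v),L)$ lowers the rank. This matrix involves only the rows of $D$ in $N_{r+1}(v)$, and these come from distinct rows of $Z$. After relabeling by $\phi$, it is one of the matrices in the definition of genericity for $Z$, and so is the matrix with a column deleted. Each test therefore has the same outcome as it would for a generic $D$. By (5.1) and Theorem 4.2 with $p=p(E)$ and $t=1$, all the tests succeed when $q=p(E)+1$.

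Each test, and the computation of the corresponding formulas, involves a system of bounded size. After relabeling by $\phi$, only finitely many systems can occur. The coefficients are therefore bounded in terms of $g$. ■

For matrices of fixed bandwidth $\beta$, Theorem 5.1 gives bounded error magnification with at most $\beta+2$ directions. Direct methods based on a partition need $2\beta+1$ when the band is dense.

The proof also shows that $p(E)$ is almost a local quantity. The argument for Theorem 4.2 uses the hypothesis $p(B)\le p$ only for structures $B$ inside $N_{r+1}(v)$. Thus, if $p_0$ is the largest number of directions needed by a principal submatrix on one of these sets of bounded size, then $p_0\le p(E)\le p_0+1$.

We now show that the extra direction in Theorem 5.1 is necessary. The tridiagonal structure has $p(E)=2$.

**Theorem 5.2.** If $D$ has two columns and determines the tridiagonal structure, then $\kappa(D)\ge\frac12\sqrt{n-1}$.

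**Proof:** Scale so that $\|D\|=1$, write $\kappa=\kappa(D)$, and let $z_1,\ldots,z_n$ be the rows of $D$. Taking $A=e_ie_i^T$ shows that $z_i$ has Euclidean length at least $1/\kappa$.

Let $\omega_i=\det(z_i,z_{i+1})$, so that $|\omega_i|\le2$. If $\omega_i$ were zero, there would be a nonzero $x$ supported on $\{i,i+1\}$ with $x^TD=0$, and $D$ would annihilate $xx^T$. Hence $\omega_i\ne0$.

Put $y_i=\min(i,n-i)/\kappa$ for $0\le i\le n$, and set $a_{i,i+1}=y_i/\omega_i$. Row $w_i$ of $AD$ then satisfies

$$\det(z_i,w_i)=y_i-y_{i-1}.$$

Choose $a_{ii}$ so that $w_i$ is orthogonal to $z_i$. Since $|y_i-y_{i-1}|\le1/\kappa$, the Euclidean length of $w_i$ is at most one. Thus $\|AD\|\le1$, and

$$\kappa\ge\|A\|\ge\frac{\lfloor n/2\rfloor}{2\kappa}\ge\frac{n-1}{4\kappa}.\qquad■$$

## 6. An Algorithm for General Sparsity Structures.

For a general structure, the neighborhoods in Theorem 4.2 may contain every vertex. We now use Theorem 3.2 differently, to show that a local search finds good directions. In this section $W=V$, and

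$$\nu(B,I)=\dim K(B,V,I).$$

Bläser, Jindal, and Pandey [2018] showed that changing a bounded number of variables at a time brings a matrix of linear forms within a fixed fraction of its largest rank. The following lemma is the form of their result that we need, and we include a proof. By itself it does not produce full rank, since it is of little use when the null space is small.

**Lemma 6.1.** Suppose that $|I|\ge p(B)$ and that $k=\nu(B,I)$ is positive. Then $\nu(B,I)$ can be decreased by changing at most $|B|/k$ elements of $D$.

**Proof:** Let $M(X)$ be the matrix $M(B,V,I)$ for the directions $D+X$, where the elements of $X$ are variables. Work over the ring of rational functions of $X$ that are defined at $X=0$. Since $M(0)$ has rank $|B|-k$, invertible row and column operations reduce $M(X)$ to a block diagonal matrix. Its blocks are an identity matrix of order $|B|-k$ and a matrix $C(X)$ with $k$ columns and $C(0)=0$.

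Since $|I|\ge p(B)$, some minor of $M(X)$ of order $|B|$ is a nonzero polynomial. In particular, $C(X)$ is not identically zero. Let $j$ be the least degree of a monomial in the Taylor expansion of $C(X)$. The nonzero minor is a combination, over our ring, of minors of $C(X)$ of order $k$. It therefore vanishes to order at least $jk$ at zero. Its degree is at most $|B|$, and so $j\le|B|/k$.

Choose a monomial of degree $j$ that occurs in $C(X)$, and set all variables outside it to zero. Then $C(X)$ is still not identically zero. For suitable small values of the remaining variables, of which there are at most $j$, the rank of $M(X)$ exceeds $|B|-k$. ■

Theorem 3.2 will supply a large null space whenever we have a small one. It does so only on the support of the small one, and this support can change during the search. We handle this by rewarding growth of the support, a device similar to one used by Geelen [1999] for matrix completion.

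Given $E$, $p$, and $t$, define $q$, $h$, and $\mathcal F$ as in Section 3. Let $\mathcal G$ consist of $L$, the sets $L-l$, and the members of $\mathcal F$. Let $B(D)$ be the set of positions in which some matrix of $K(E,V,L)$ is nonzero, and put

$$\Phi(D)=\Big(\nu(E,L),\ \ -|B(D)|,\ \ \sum_{I\in\mathcal G}\nu(B(D),I)\Big).$$

These triples are ordered lexicographically. Finally, let $Q=|E|\,(|E|+|\mathcal G|+1)$.

**Algorithm.** Start with the $n$ by $q$ matrix $D=0$.

a) If $\nu(E,L)=0$, return $D$.

b) Try all ways of adding integers from $\{0,\ldots,Q\}$ to at most $h$ elements of $D$. If one of them decreases $\Phi$, make this change and go to a).

c) Otherwise, report that $p(E)>p$.

**Theorem 6.2.** The algorithm runs in time $(nq)^{O(h)}$. It either returns an integer matrix $D$ with $p+t$ columns that determines $E$ and has $\|D\|\le(nq)^{O(1)}$, or it correctly reports that $p(E)>p$.

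**Proof:** The function $\Phi$ takes $(nq)^{O(1)}$ values. This bounds the number of changes, and hence the elements of $D$. Each execution of b) examines at most $(nq(Q+1))^h$ candidates, and $\Phi$ is evaluated by polynomially many exact rank computations. This proves the bounds on time and size.

It remains to show that b) succeeds if $p(E)\le p$ and $\nu(E,L)>0$. Fix $B=B(D)$. Then $K(B,V,L)=K(E,V,L)$. This space contains a matrix that is nonzero in every position of $B$, because a real vector space is not a finite union of proper subspaces.

We claim that $\nu(B,I)$ can be decreased for some $I\in\mathcal G$ by changing at most $h$ elements of $D$. If, with respect to $B$, the matrix $D$ is not stationary for $L$ or for some $L-l$, then one element suffices. Otherwise, (2.1) and Theorem 3.2 give $I\in\mathcal F$ with $\nu(B,I)\ge|B|/h$. Since $|I|\ge p\ge p(B)$, Lemma 6.1 proves the claim.

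Regard the increments of these elements as variables. Consider the matrices

$$M(E,V,L),\qquad M(E\setminus\{e\},V,L)\ \ (e\in B),\qquad M(B,V,J)\ \ (J\in\mathcal G).$$

In each, choose a minor of largest order that is not identically zero, taking the empty minor to be one. The product of these minors is a nonzero polynomial of degree at most $Q$. It is therefore nonzero for some increments in $\{0,\ldots,Q\}$. For the resulting matrix $D'$, none of the listed ranks is smaller than for $D$, and the rank of $M(B,V,I)$ is larger.

If $\nu(E,L)$ has decreased, then so has $\Phi$. Suppose that it is unchanged. A position $e$ belongs to the support of the null space exactly when

$$\nu(E\setminus\{e\},L)<\nu(E,L).$$

For $e\in B$ this inequality remains true at $D'$, so $B\subset B(D')$. If the inclusion is strict, the second component of $\Phi$ has decreased. If $B(D')=B$, the third component has decreased. In every case b) succeeds. ■

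**Corollary 6.3.** For every structure $E$, a deterministic algorithm finds directions that determine $E$ and whose number is

a) at most $p(E)+1$, in time $n^{O(p(E)^2)}$;

b) at most $\lceil(1+\varepsilon)p(E)\rceil$, in time $n^{O(1/\varepsilon^2)}$, for any fixed rational $0<\varepsilon\le1$.

**Proof:** Run the algorithm for $p=1,2,\ldots$ until it returns a matrix, with $t=1$ for a) and $t=\lceil\varepsilon p\rceil$ for b). By Theorem 6.2 it succeeds for some $p\le p(E)\le n$. In case a) we have $h=8(p+1)^2$, and in case b) we have $h\le8(1+1/\varepsilon)^2$. ■

Since $p(E)\le\delta+1$, the time in a) is polynomial on every class of graphs of bounded degeneracy, even if some rows are dense. If a) returns $q$ directions, then $p(E)$ is $q-1$ or $q$. Thus the algorithm also gives a lower bound that applies to every choice of directions.

There is a consequence for rigidity. Let $E$ consist of the diagonal and the edges of $G$. Up to a constant factor, $A\mapsto AD$ is the adjoint of the derivative of the map that sends $D$ to the part of $DD^T$ in $E$. Hence $p(E)$ is the generic completion rank of $G$. Gross and Sullivant [2018] proved that this rank is at most $d+1$ if and only if the edges of $G$ are independent in the generic $d$-dimensional rigidity matroid. Theorem 6.2 with $p=d+1$ and $t=1$ now gives the following result.

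**Corollary 6.4.** For each fixed $d\ge1$, a deterministic polynomial algorithm correctly reports, for any graph, either that it is dependent in the generic rigidity matroid of dimension $d$ or that it is independent in that of dimension $d+1$.

## 7. Magnification of Errors.

We now assume only that each row of $E$ has at most $\rho$ positions. Let $p=p(E)$, so that $p\le\rho$. Let $D$ have $p+1$ columns, with independent elements uniformly distributed on $[-1,1]$. In this section $C$ and $c$ denote positive constants that depend only on $\rho$, with $C\ge1$.

The first $p$ directions leave few small singular values. We prove this from the integrality of a determinant, following an idea of Lück [1994]. The last direction then controls the remaining subspace, by a form of the sample compression argument (see Floyd and Warmuth [1995]).

**Lemma 7.1.** Let $U\subset V$ have $s\ge1$ elements, let $B$ be the set of positions of $E$ inside $U$, and let $H\ge1$. With probability at least $1-(CH^{-c})^s$, every $A\in S(B)$ with $\|AD\|\le1$ has at most $s/2$ rows that contain an element of absolute value greater than $H$.

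**Proof:** We may assume that $B$ is nonempty and, by enlarging $C$, that $H$ exceeds any given constant. Put

$$m=\lceil s/(4\rho^2)\rceil,\qquad\theta=1/(2\rho),\qquad\lambda=\sqrt{8pH}.$$

Let $M=M(B,U,\{1,\ldots,p\})$. Some minor $F$ of $M$ of order $|B|$ is a nonzero integer polynomial in at most $ps$ variables. It has degree at most $\rho$ in each variable, since a variable occurs in at most $\rho$ elements of $M$.

If $x$ is uniform on $[-1,1]$, then $\mathbb E|x-z|^{-\alpha}\le2$ for every complex $z$ and $0\le\alpha\le1/2$. By Hölder's inequality, $\mathbb E|f(x)|^{-\theta}\le2$ for every monic polynomial $f$ of degree at most $\rho$. Integrate over the variables of $F$ one at a time, passing at each step to the leading coefficient. The last coefficient is a nonzero integer, and so

$$\mathbb E|F|^{-\theta}\le2^{ps}. \tag{7.1}$$

Identify $S(B)$ with $R^B$, and let $K$ be spanned by the right singular vectors of $M$ with singular value less than $H^{-1/2}$. There are $|B|\le ps$ singular values. Each is at most $2\rho$, and their product is at least $|F|$. If $\dim K\ge m/2$, then $|F|\le H^{-m/4}(2\rho)^{ps}$. By (7.1) and Markov's inequality,

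$$\Pr(\dim K\ge m/2)\le C^sH^{-\theta m/4}. \tag{7.2}$$

Now fix the first $p$ directions so that $\dim K<m/2$, and let $d$ be the last direction. Suppose that $A$ violates the conclusion. Write $A=A'+A''$, where $A'\in K$ and $A''$ is orthogonal to $K$. The Euclidean norm of $A''$ in $R^B$ is at most $\sqrt{psH}$. Thus at most $s/8$ of its coordinates exceed $\lambda$ in absolute value, and they lie in at most $s/4$ rows.

It follows that there are more than $s/4$ rows $v$ in which $A'$ has an element of absolute value at least $H-\lambda$ and $|(A'd)_v|\le1+\rho\lambda$. A row of $B$ shares a column with at most $\rho^2$ rows, including itself. We can therefore choose $m$ of these rows, $v_1,\ldots,v_m$, with disjoint column sets in $B$. For suitable columns $u_i$ and signs $\sigma_i$, the system

$$X\in K,\qquad\sigma_i\,x_{v_iu_i}\ge H-\lambda,\qquad|(Xd)_{v_i}|\le1+\rho\lambda\qquad(1\le i\le m) \tag{7.3}$$

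then has a solution. There are at most $(2\rho+1)^s$ choices of rows, columns, and signs. Fix one of them.

The system (7.3) consists of $3m$ linear inequalities on $K$. If it has a solution, then a minimal face of the solution set is an affine subspace of $K$, obtained by turning at most $\dim K$ of the inequalities into equations. Fix one of the at most $8^m$ choices of such equations, and let $X^*$ be their solution of least Euclidean norm, when they are consistent. It suffices to bound the probability that $X^*$ satisfies (7.3).

More than $m/2$ indices $i$ do not occur in the chosen equations. Since the column sets are disjoint, $X^*$ does not depend on the components $d(u_i)$ for these indices. Condition on all other components of $d$. If $|x^*_{v_iu_i}|\ge H-\lambda$, the last condition in (7.3) confines $d(u_i)$ to an interval of probability at most

$$\frac{1+\rho\lambda}{H-\lambda}\le CH^{-1/2}.$$

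These events are independent for different $i$. Summing over all the choices gives a probability of at most $C^sH^{-m/4}$, with a new constant $C$. Together with (7.2) and $m\ge s/(4\rho^2)$, this proves the lemma. ■

**Theorem 7.2.** Suppose that each row of $E$ has at most $\rho$ positions, and let $D$ be a random matrix with $p(E)+1$ columns as above. With probability at least $1-1/n$,

$$\kappa(D)\le n^{\gamma},$$

where $\gamma$ depends only on $\rho$.

**Proof:** With the constants of Lemma 7.1, put

$$H_s=(2\rho^2C)^{1/c}\,n^{2/(cs)}.$$

There are at most $n\rho^{2s}$ connected sets of $s$ vertices in $G$, since each is traced by a walk around a spanning tree. The probability that the conclusion of Lemma 7.1 fails for some connected set $U$, with $H=H_{|U|}$, is therefore at most

$$\sum_{s\ge1}n\rho^{2s}(2\rho^2)^{-s}n^{-2}=1/n.$$

Assume that it never fails. Let $A\in S(E)$ satisfy $\|AD\|\le1$, and let row $v$ contain an element of largest absolute value.

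Suppose that $U$ is a connected set containing $v$, that $\tau\ge1$, and that $|a_{uw}|\le\tau$ whenever $u\in U$ and $w\notin U$. Initially we take $U$ to be the component of $v$ and $\tau=1$. Let $A_U$ be the part of $A$ inside $U$. Then

$$\|A_UD\|\le1+\rho\tau\le2\rho\tau.$$

Put $\tau'=2\rho\tau H_{|U|}$. At most $|U|/2$ rows of $A_U$ contain an element that exceeds $\tau'$ in absolute value. If $v$ is not among them, then $\|A\|\le\tau'$. Otherwise, let $U'$ be the component of $v$ in the subgraph induced by these rows. Every element of $A$ that joins $U'$ to its complement has absolute value at most $\tau'$, so we may repeat the argument with $U'$ and $\tau'$.

The successive sizes $s_j$ decrease by a factor of at least two. Hence there are at most $1+\log_2n$ steps, and $\sum_j1/s_j\le2$. Consequently

$$\|A\|\le\prod_j2\rho H_{s_j}\le\Big(2\rho\,(2\rho^2C)^{1/c}\Big)^{1+\log_2n}\,n^{4/c}.$$

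Since $\|D\|\le1$ and $n\ge2$, the theorem follows. ■

## 8. Concluding Remarks.

For structures with a fixed subexponential growth bound, linear work and bounded error magnification cost at most one direction more than the absolute minimum, and this cost cannot always be avoided. For arbitrary structures, one extra direction gives recovery within distance $O(p^2\log n)$. When $p$ is bounded, it also permits a deterministic polynomial construction of directions.

Several questions remain. The constants of Theorem 5.1 come from a finiteness argument, and the search in Section 6 has a large exponent, so neither is proposed as a practical code. It would be useful to know what distances and error magnifications occur on real problems, and whether the factor $(q/t)^2$ in Theorem 4.2 can be replaced by $q/t$.

We have no comparable bound on $\kappa(D)$ for the directions of Section 6, or for structures with long rows. We also do not know whether the polynomial in Theorem 7.2 can be replaced by a constant when the $p+1$ directions are chosen with care. Finally, we have not given a deterministic polynomial algorithm for $p(E)$ itself. Even deciding whether $p(E)\le4$ would decide independence in the generic three-dimensional rigidity matroid.
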